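\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\LARGE \bf Time-Transformation-Based Design of Long Transport Delays:\\
Exact Limits of Uniform Stabilization by Slow Speed Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Varying a delay can stabilize a system, as when spindle speed variation
suppresses machining chatter. We determine which linear systems can be
stabilized in this way with speeds in a given range. The delay is a long
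transport delay, and the speed varies slowly compared with the delay-free
dynamics. Stabilization is required to be uniform: the $L_2$ gain must stay
bounded as the delay grows. We show that this is possible if and only if a
finite product of frequency-scaled copies of the loop transfer function has
$H_\infty$ norm below one. For a rank-one delay term with no imaginary-axis
zeros, the test becomes a convex program. In this case we also find the limit
of the leading Floquet exponent for analytic waveforms with almost any period.
For the standard turning model, as the damping vanishes, the largest admissible
loop gain tends to the relative amplitude of the speed variation. In that limit
it is optimal to make the inverse square of the speed a sinusoid of the spindle
angle.
\end{abstract}

\section{Introduction}

A time-varying delay is sometimes introduced on purpose. In turning, the
regenerative delay is the duration of the last spindle revolution. Varying the
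spindle speed can suppress chatter and permit a deeper cut \cite{takemura},
especially at low speeds, where the delay is long \cite{insperger}. This raises
two design questions. Which systems can be stabilized with a given speed range?
Which waveform should be used?

Time-transformations give natural coordinates for these questions. A
transformation $h$ that solves an Abel equation makes the delay constant and
multiplies the dynamics by $\dot h$ \cite{kisole}. Motivated by chatter
suppression, Chun, Kisole, Peet, and Seiler \cite{chun} approximate $h$ for
small periodic variations. They then test stability by treating $\dot h$ as an
uncertain parameter in an interval. Such a test also covers constant $\dot h$,
so it cannot certify stability that is caused by the variation.

Other methods do detect this effect. A very fast variation can be averaged into
a distributed delay \cite{michiels}. A given waveform can be studied by
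discretization \cite{insperger}, by perturbation methods \cite{sri}, or by a
frozen-time approximation \cite{otto}. The closest work to ours is that of Nam
et al.\ \cite{nam}. They explain chatter suppression by the fact that the
chatter frequency follows the speed and so moves away from the resonance. They
use this to propose a waveform. A related Doppler effect is described in
\cite{doppler}. Rigorous long-delay criteria are known for constant delays,
with constant coefficients \cite{lichtner} or with coefficients whose period
stays bounded \cite{sieber}. We are not aware of an earlier exact limit that
holds over all slow waveforms in a speed range.

This paper obtains such a limit by treating $\dot h$ as the design variable.
Throughout, the delay is long, the relative acceleration is small, and
stabilization means that the $L_2$ gain stays bounded as the delay grows.
Section~\ref{sc:main} gives necessary and sufficient conditions, first for a
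given waveform and then for a given range. They hold in every dimension and
allow aperiodic waveforms. Section~\ref{sc:pipe} treats a rank-one delay term
with no imaginary-axis zeros. It reduces the design to a convex program. It
also shows that the criterion gives the true growth rate for analytic waveforms
with almost any period. Section~\ref{sc:opt} solves the design problem in the
limit of vanishing damping. For the turning model, the threshold is the
relative amplitude of $\dot h$, which is $\gamma/\bar h$ in the notation of
\cite{chun}. For any number of distinct, weakly coupled modes and a small
amplitude, a sinusoid attains the threshold. Examples are given in
Section~\ref{sc:ex}, and Section~\ref{sc:conc} lists what remains open.

\subsection*{Notation}
$\R_+$ is the set of positive reals, $j=\sqrt{-1}$, and $a_+=\max(a,0)$. The
symbol $\|\cdot\|$ denotes the Euclidean norm, the $L_2$ norm, or the
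corresponding induced norm. Signals may be complex. For a transfer function,
$\|\cdot\|_\infty$ is the $H_\infty$ norm, and otherwise it is the supremum
norm. The unit delay is $(Sf)(\lambda)=f(\lambda-1)$. The letters $C$ and $c$
denote positive constants that may change between lines. They never depend on
the delay scale $T$.

\section{Problem Formulation and Preliminaries}
\label{sc:prob}

Let $A_0,A_1\in\R^{n_x\times n_x}$. We study the system
\begin{align}
\label{eq:dde}
\dot x(t)=A_0x(t)+A_1x(t-\tau(t))+d(t),
\end{align}
where $d$ is a disturbance. The delay is generated by a speed $\Omega(t)>0$
through $\int_{t-\tau(t)}^t\Omega=1$. Let $\lambda=\int_0^t\Omega$ count
revolutions, and let $t=h(\lambda)$ be the inverse map. Then $h$ solves the
Abel equation
\begin{align}
\label{eq:abel}
h(\lambda)-\tau(h(\lambda))=h(\lambda-1),\qquad h(0)=0,
\end{align}
and $\dot h=1/(\Omega\circ h)$. Choosing the speed is therefore the same as
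choosing $\dot h$.

Fix a range $\mcl I=[h_l,h_u]$ with $0<h_l<h_u$. A \emph{profile} is a function
$v\in C^1(\R,\mcl I)$ with bounded derivative. We take $\dot h=Tv$ with $T>0$,
so that $Th_l\le\tau\le Th_u$. The signals $\bar x=x\circ h$ and
$\bar d=d\circ h$ satisfy
\begin{align}
\label{eq:tdde}
\dot{\bar x}=Tv\,(A_0\bar x+A_1S\bar x+\bar d).
\end{align}
Define the relative amplitude and the slowness parameter by
\begin{align*}
\delta:=\frac{h_u-h_l}{h_u+h_l},\qquad
\eta:=\frac{1+\|\dot v\|_\infty}{T}.
\end{align*}
Note that $|\dot\Omega/\Omega|=|\dot v|/(Tv^2)$. Thus $\eta$ is small exactly
when the delay is long and the relative acceleration is small. The speed may
still oscillate many times per revolution.

Let $\mcl M(T,v)\in(0,\infty]$ be the supremum of $\|x\|/\|d\|$ over nonzero,
compactly supported $d\in L_2(\R)$, with \eqref{eq:dde} initially at rest. We
call $v$ \emph{uniformly stabilizing} if
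\begin{align*}
\limsup_{T\to\infty}\mcl M(T,v)<\infty.
\end{align*}
This excludes designs whose disturbance amplification grows without bound with
the delay. The \emph{growth rate} $\sigma(T,v)$ is the infimum of those $r$ for
which some $M$ satisfies
\begin{align*}
\|\bar x(\lambda)\|\le Me^{r(\lambda-\lambda_0)}
\max_{[\lambda_0-1,\lambda_0]}\|\bar x\|,\quad\forall\lambda\ge\lambda_0,
\end{align*}
for all $\lambda_0$ and all unforced solutions starting at $\lambda_0$. For
periodic $v$, this is the largest real part of a Floquet exponent.

We assume throughout that $A_0$ is Hurwitz. This is necessary for a bounded
gain as $T\to\infty$, because the delayed term is zero for a time $Th_l$ after
the input begins. The loop transfer function is
\begin{align*}
G(s):=(sI-A_0)^{-1}A_1.
\end{align*}

\section{Main Result: Stabilization by the Choice of $h$}
\label{sc:main}

A wave $e^{jT\xi\lambda}$ has frequency $\xi/v(\lambda)$ in the original time.
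It therefore meets a different value of $G$ on each revolution. This suggests
the quantity
\begin{align*}
\Gamma_n(v):=\sup_{\xi,\lambda\in\R}\Big\|
G\Big(\frac{j\xi}{v(\lambda)}\Big)\cdots
G\Big(\frac{j\xi}{v(\lambda-n+1)}\Big)\Big\|.
\end{align*}
The sequence $\Gamma_n(v)$ is submultiplicative, so we can define
\begin{align*}
\Lambda(v):=\lim_{n\to\infty}\tfrac1n\log\Gamma_n(v)
=\inf_n\tfrac1n\log\Gamma_n(v).
\end{align*}

\subsection{The Loop Operator}

Define the causal operators $\mcl R$ and $W:=\mcl RA_1S$, where
\begin{align*}
(\mcl Rf)(\lambda):=\int_{-\infty}^\lambda
e^{A_0(h(\lambda)-h(\lambda'))}\dot h(\lambda')f(\lambda')\,d\lambda'.
\end{align*}
A solution of \eqref{eq:tdde} from rest satisfies
$\bar x=W\bar x+\mcl R\bar d$. For complex $s$, let
$\mcl R_s:=e^{-s\lambda}\mcl Re^{s\lambda}$ and $W_s:=\mcl R_sA_1S$. Then
$e^{-s\lambda}We^{s\lambda}=e^{-s}W_s$. The kernel of $\mcl R$ is bounded by
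$CTe^{-cT(\lambda-\lambda')}$. After decreasing $c$, Young's inequality gives,
for $|s|,|s'|\le cT$,
\begin{align}
\label{eq:weight}
\|\mcl R_s\|\le C,\qquad\|\mcl R_s-\mcl R_{s'}\|\le C|s-s'|/T.
\end{align}
For these $s$, the operator $\mcl R_s$ is the inverse of
$(Tv)^{-1}(\partial_\lambda+s)-A_0$. These facts hold on $L_2(\R)$, and also on
$P$-periodic functions if $v$ has period $P$. In this subsection, $C$ and $c$
depend only on $A_0$, $A_1$, and $\mcl I$.

The first lemma is a frozen-time estimate in the spirit of \cite{zames}. Only
the delay-free factors are frozen.

\begin{lemma}
\label{lem:freeze}
If $\eta\le1$, then $\big|\|W^n\|-\Gamma_n(v)\big|\le C^n\sqrt\eta$ for all
$n\in\N$.
\end{lemma}
\begin{proof}
Write $W^n=\mcl G_0\cdots\mcl G_{n-1}S^n$ with
$\mcl G_k=S^k\mcl RA_1S^{-k}$. Use the variable $u=T\lambda$. The function
$v_k(u):=v(u/T-k)$ has Lipschitz constant at most $\eta$, and $\mcl G_k$ has
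kernel
\begin{align*}
K_k(u,u')=v_k(u')\exp\Big(A_0\int_{u'}^uv_k\Big)A_1,\quad u>u'.
\end{align*}
Let $K_k^a$ be this kernel with $v_k$ replaced by the constant $v_k(a)$. It is
a convolution kernel with frequency response $G(j\xi/v_k(a))$. Both kernels are
bounded by $Ce^{-c(u-u')}$. The mean value theorem gives
\begin{align}
\label{eq:kernel}
\|K_k-K_k^a\|\le C\eta\,(1+|a-u'|)\,e^{-c(u-u')}.
\end{align}
Fix a smooth real $\chi$ supported in $[-1,1]$ with $\|\chi\|=1$. Set
$\chi_a(u):=\eta^{1/4}\chi(\sqrt\eta\,(u-a))$.

First, we prove the upper bound. The map $(\mcl Jf)(a,u):=\chi_a(u)f(u)$ is an
isometry from $L_2(\R)$ into $L_2(\R^2)$. Let $\mcl F_k$ act on $L_2(\R^2)$ by
applying $K_k^a$ in $u$ for each $a$. The kernel of
$\mcl J\mcl G_k-\mcl F_k\mcl J$ is
\begin{align*}
(\chi_a(u)-\chi_a(u'))K_k+\chi_a(u')(K_k-K_k^a).
\end{align*}
By \eqref{eq:kernel}, its $L_2$ norm in $a$ is at most
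$C\sqrt\eta\,(1+u-u')e^{-c(u-u')}$. The Minkowski and Young inequalities give
$\|\mcl J\mcl G_k-\mcl F_k\mcl J\|\le C\sqrt\eta$. Moreover,
$\|\mcl F_0\cdots\mcl F_{n-1}\|\le\Gamma_n(v)$ by Plancherel's theorem. Moving
$\mcl J$ through the $n$ factors yields
$\|W^n\|\le\Gamma_n(v)+C^n\sqrt\eta$.

Next, let $f(u)=\chi_a(u)e^{j\xi u}y$ for a constant vector $y$. The difference
$\mcl G_kf-G(j\xi/v_k(a))f$ is the integral over $u'<u$ of
\begin{align*}
\big[\chi_a(u')(K_k-K_k^a)+(\chi_a(u')-\chi_a(u))K_k^a\big]e^{j\xi u'}y.
\end{align*}
The same inequalities bound its norm by $C\sqrt\eta\,\|y\|$. The function
$G(j\xi/v_k(a))f$ has the same form as $f$, so this estimate can be applied $n$
times. The supremum over $a$, $\xi$, and unit vectors $y$ gives the lower
bound.
\end{proof}

The second lemma is a converse small-gain statement.

\begin{lemma}
\label{lem:conv}
Let $M\ge1$. If $\mcl M(T,v)\le M$ and $T\ge CM$, then
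$\|W^n\|\le CM(1+c/M)^{-n}$ for all $n\in\N$.
\end{lemma}
\begin{proof}
Consider locally square integrable functions whose support is bounded on the
left. On these functions, the sum $\mcl Q:=\sum_{k\ge0}W^k$ is locally finite
and inverts $I-W$. The map from $\bar d$ to $\bar x$ is $\mcl Q\mcl R$, and its
gain is at most $M\sqrt{h_u/h_l}$. Since $\mcl Q=I+\mcl Q\mcl RA_1S$, causality
gives
\begin{align*}
\int_{-\infty}^b\|(\mcl Qf)(\lambda)\|^2d\lambda\le
M_1^2\int_{-\infty}^b\|f(\lambda)\|^2d\lambda
\end{align*}
for all $b$, where $M_1:=1+M\|A_1\|\sqrt{h_u/h_l}$. Multiply by $2re^{-2rb}$
and integrate over $b$, or let $b\to\infty$ if $r=0$. This shows that
$\|e^{-s\lambda}\mcl Qf\|\le M_1\|e^{-s\lambda}f\|$ when $r=\re s\ge0$. By
density, $I-e^{-s}W_s$ has an inverse on $L_2(\R)$ of norm at most $M_1$.

Choose $C_0\ge1$ from \eqref{eq:weight} so that $\|W\|\le C_0$. Let
$0\le\re s\le\log(2C_0)$ and $|\im s|\le\pi$. If $T\ge CM$, then
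\eqref{eq:weight} gives $\|W_s-W\|\le1/(2M_1)$. Hence
$\|(I-zW)^{-1}\|\le2M_1$ for $1/(2C_0)\le|z|\le1$. A Neumann series gives the
same bound for smaller $|z|$. Another Neumann series gives the bound $4M_1$ for
$|z|\le1+1/(4M_1C_0)$. Cauchy's estimate for the Taylor coefficients of
$(I-zW)^{-1}$ completes the proof.
\end{proof}

\subsection{Test for a Given Profile}

\begin{theorem}
\label{thm:profile}
Every profile satisfies $\limsup_{T\to\infty}\sigma(T,v)\le\Lambda(v)$. It is
uniformly stabilizing if and only if $\Lambda(v)<0$. If $\Lambda(v)\ge0$, then
$\mcl M(T,v)\to\infty$ as $T\to\infty$.
\end{theorem}
\begin{proof}
Let $r>\Lambda(v)$ and choose $n$ with $\Gamma_n(v)<e^{rn}$. By
Lemma~\ref{lem:freeze} and \eqref{eq:weight}, $\|(e^{-r}W_r)^n\|$ tends to a
limit below one. Hence $\sum_k\|(e^{-r}W_r)^k\|$ is bounded for large $T$. If
$\Lambda(v)<0$, the choice $r=0$ bounds the gain.

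Next, take an unforced solution whose initial function at $\lambda_0$ is
bounded by one. Let $y$ equal this solution for $\lambda\ge\lambda_0$, and zero
before. Variation of constants gives $y=Wy+f$, where $f$ vanishes before
$\lambda_0$ and $\|f(\lambda)\|\le Ce^{-cT(\lambda-\lambda_0-1)_+}$. Thus
$y=\sum_kW^kf$ and $\|e^{-r(\lambda-\lambda_0)}y\|\le C$ for large $T$. The
Cauchy--Schwarz inequality in $y=Wy+f$ gives
$\|y(\lambda)\|\le C\sqrt Te^{r(\lambda-\lambda_0)}$. Hence $\sigma(T,v)\le r$.

Finally, Lemmas~\ref{lem:freeze} and \ref{lem:conv} show that for each $M$
there are $n$ and $\eta_0>0$, independent of $v$ and $T$, such that
\begin{align}
\label{eq:key}
\mcl M(T,v)\le M,\ \ \eta\le\eta_0\quad\Longrightarrow\quad\Gamma_n(v)<1.
\end{align}
Indeed, choose $n$ so that the bound in Lemma~\ref{lem:conv} is below $1/2$,
and then choose $\eta_0$. Thus a bounded gain along any sequence $T\to\infty$
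forces $\Lambda(v)<0$.
\end{proof}

In particular, a uniformly stabilizing profile gives exponential stability for
all large $T$.

\subsection{Test for a Given Speed Range}

We now optimize over the profile. Define
\begin{align*}
\Gamma_n^*:=\min_{v_1,\dots,v_n\in\mcl I}
\big\|G(s/v_1)\cdots G(s/v_n)\big\|_\infty.
\end{align*}
This sequence is also submultiplicative. Let $\Lambda^*$ be the limit, and
hence the infimum, of $\frac1n\log\Gamma_n^*$.

\begin{theorem}
\label{thm:range}
The following statements are equivalent:
\begin{enumerate}
\item[(i)] There is a sequence of pairs $(T_i,v^{(i)})$ along which $\eta\to0$
and $\mcl M$ is bounded.
\item[(ii)] $\Gamma_n^*<1$ for some $n$, that is, $\Lambda^*<0$.
\item[(iii)] A smooth periodic profile is uniformly stabilizing.
\end{enumerate}
Moreover, $\inf_v\Lambda(v)=\Lambda^*$. If $\Lambda^*>0$, then there is $c>0$
such that $\mcl M(T,v)\ge\eta^{-c}$ for all pairs with $\eta\le c$.
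\end{theorem}
\begin{proof}
Every profile has $\Gamma_n(v)\ge\Gamma_n^*$. Thus $\Lambda(v)\ge\Lambda^*$,
and (i) implies (ii) by \eqref{eq:key}. Clearly (iii) implies (i).

Next, we construct smooth periodic profiles with $\Lambda(v)\to\Lambda^*$. The
difficulty is that the transitions between speeds must be met rarely by every
sequence $\lambda+\Z$. Let $v_1,\dots,v_n$ attain $\Gamma_n^*$, and extend this
list periodically to all $k\in\Z$. For $N\in\N$, set
\begin{align*}
v(\lambda)=v_k\quad\mbox{for }\ 0\le\lambda+k(1+1/N)<1.
\end{align*}
These plateaus are separated by gaps of length $1/N$. Fill the gaps smoothly
and periodically with values in $\mcl I$. Each plateau contains exactly one
point of $\lambda+\Z$. Any $N$ consecutive gaps tile the circle $\R/\Z$, so
together they contain exactly one such point. Hence the sequence
$v(\lambda),v(\lambda-1),\dots$ cycles through the list, with one extra entry
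after every $N$ regular ones.

A product of $m$ consecutive factors therefore splits into $m/n+O(1+m/N)$
copies of the optimal product and $O(1+m/N)$ single factors. The constants do
not depend on $m$, $N$, or $\lambda$. For each $\Gamma>\Gamma_n^*$, we obtain
$\Lambda(v)\le\frac1n\log\Gamma+O(1/N)$. This proves
$\inf_v\Lambda(v)=\Lambda^*$. With Theorem~\ref{thm:profile}, it shows that
(ii) implies (iii).

Finally, let $\Lambda^*>0$, $\eta\le1$, and $M=\max(1,\mcl M)<\infty$. If
$T<CM$, then $CM>1/\eta$. Otherwise the two lemmas give
$CM\ge e^{n\Lambda^*}-C^n\sqrt\eta$ for all $n$, where we may assume $C>1$.
Take $n=\lfloor\log(1/\eta)/(2\log C)\rfloor$ to obtain the last claim.
\end{proof}

The profiles in (i) may be aperiodic and may be tuned to $T$.
Theorem~\ref{thm:range} shows that neither freedom enlarges the set of systems
that can be stabilized.

\section{Pipeline for the Design with a Rank-One Delay Term}
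\label{sc:pipe}

This section uses the following assumption.

\smallskip
\noindent(A) $A_1=BL$ for a column $B$ and a row $L$. The scalar function
$g(s):=L(sI-A_0)^{-1}B$ has no zero on $j\R$.
\smallskip

For a probability measure $\mu$ on $\mcl I$, define
\begin{align*}
\Phi_\mu(\xi):=\int\log|g(j\xi/u)|\,d\mu(u),\quad
\Psi(\mu):=\max_\xi\Phi_\mu(\xi).
\end{align*}
There is $\Xi>0$ such that $|g(j\xi/u)|<|g(0)|$ for $|\xi|>\Xi$ and
$u\in\mcl I$. Hence the maximum can be taken over $[0,\Xi]$. If $v$ has period
$P$, let $\mu_v$ be the distribution of $v(\lambda)$ for $\lambda$ uniform on
$[0,P]$. The delay is then periodic, with period $h(P)$.

\subsection{A Convex Program}

\begin{theorem}
\label{thm:convex}
Assume (A). If $v$ has an irrational period, then $\Lambda(v)=\Psi(\mu_v)$.
Moreover,
\begin{align}
\label{eq:game}
\begin{split}
\Lambda^*&=\min_\mu\Psi(\mu)\\
&=\max_\nu\min_{u\in\mcl I}\int\log|g(j\xi/u)|\,d\nu(\xi),
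\end{split}
\end{align}
where $\nu$ ranges over probability measures on $[0,\Xi]$. If
$\Lambda^*>\log|g(0)|$, then every minimizing $\mu$ has finite support.
\end{theorem}
\begin{proof}
For imaginary $s_k$, the product $G(s_1)\cdots G(s_n)$ equals
$G(s_1)\prod_{k\ge2}g(s_k)$. It has the eigenvalue $\prod_{k\ge1}g(s_k)$. Thus
\begin{align}
\label{eq:sandwich}
\prod_{k\ge1}|g(s_k)|\le\|G(s_1)\cdots G(s_n)\|\le C\prod_{k\ge2}|g(s_k)|.
\end{align}
The function $\log|g(j\xi/u)|$ is continuous on $[0,\Xi]\times\mcl I$. By
Weyl's equidistribution theorem, its averages along $u=v(\lambda-k)$ tend to
$\Phi_{\mu_v}(\xi)$, uniformly in $\lambda$ and $\xi\in[0,\Xi]$. This proves
the first claim.

Next, $\Psi$ is weakly continuous, so it has a minimizer $\mu$. Choose averages
$\mu_n$ of $n$ point masses that converge weakly to $\mu$. By
\eqref{eq:sandwich}, $\Gamma_n^*\ge e^{n\Psi(\mu)}$ and
$\Gamma_{n+1}^*\le Ce^{n\Psi(\mu_n)}$. This gives the first equality in
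\eqref{eq:game}. The second is the minimax theorem for a continuous payoff on
compact sets.

Finally, fix an optimal $\nu$. Every optimal $\mu$ is supported on the
minimizers in $\mcl I$ of the integral in \eqref{eq:game}. This integral is
real analytic in $u>0$. If $\Lambda^*>\log|g(0)|$, then $\nu$ is not
concentrated at zero, so the integral tends to $-\infty$ as $u\to0$. It is
therefore nonconstant and has finitely many minimizers in $\mcl I$.
\end{proof}

The design now has three steps. First, solve \eqref{eq:game}, which becomes a
linear program on a grid. Any $\nu$ with nonnegative value certifies that the
range is insufficient. Second, if $\Psi(\mu)<0$, choose a profile with
irrational period and $\mu_v$ close to $\mu$. A Fej\'er mean of the
periodically extended quantile function of $\mu$ is one analytic choice. Third,
integrate $\dot h=Tv$ and read the delay from \eqref{eq:abel}. No Abel equation
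has to be solved.

\subsection{The Leading Floquet Exponent}

A large gain does not by itself imply a growing solution. The next theorem
supplies one. Call $P$ \emph{Diophantine} if $\dist(m/P,\Z)\ge cm^{-p}$ for
some $c,p>0$ and all $m\in\N$. Almost every $P$ has this property.

\begin{theorem}
\label{thm:floquet}
Assume (A), and let $v$ be real analytic with irrational period $P$. Then
\begin{align*}
\limsup_{T\to\infty}\sigma(T,v)=\max_\xi\frac1P\int_0^P
\log\Big|g\Big(\frac{j\xi}{v(\lambda)}\Big)\Big|\,d\lambda.
\end{align*}
If $P$ is Diophantine, the upper limit is a limit.
\end{theorem}

We use the operator Rouch\'e theorem \cite{gohberg}. Let $\mcl A(z)$ and
$\mcl B(z)$ be holomorphic Fredholm families near a closed disk. Suppose that
on its boundary $\mcl A$ is invertible and
$\|\mcl A^{-1}(\mcl B-\mcl A)\|<1$. Then $\mcl A$ and $\mcl B$ fail to be
invertible at the same number of interior points, counted with multiplicity.

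\begin{proof}
The right side is $\Lambda:=\Lambda(v)$, so Theorem~\ref{thm:profile} gives the
upper bound. Constants may now depend on $v$. Put $\omega=2\pi/P$,
$e_k(\lambda)=e^{jk\omega\lambda}$, and $\xi_k=k\omega/T$.

The operator $V_s:=L\mcl R_sBS$ acts on scalar $P$-periodic $L_2$ functions. It
is compact and holomorphic in $s$ for $|s|<cT$. If $V_sp=e^sp$ with $p\ne0$,
then $e^{s(\lambda-1)}\mcl R_sBSp$ is a nonzero unforced solution of
\eqref{eq:tdde}. Hence $\sigma(T,v)\ge\re s$. We find such an $s$ by making
$V_s$ nearly diagonal.

\emph{Step 1: Symbols.} A symbol is a function $a(\xi,\lambda)$, $C^1$ in
$\xi\in\R$, that is $P$-periodic and holomorphic in a strip
$|\im\lambda|<\rho$. Its norm is $|a|_*:=\sup(|a|+|\partial_\xi a|)$, which is
submultiplicative. Write $a_m(\xi)$ for its Fourier coefficients and set
$\Op(a)e_k:=a(\xi_k,\cdot)e_k$. The coefficients decay exponentially, so
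\begin{align}
\label{eq:calc}
\begin{split}
&\|\Op(a)\|\le\sum_m\sup_\xi|a_m|\le C|a|_*,\\
&\|\Op(a)\Op(b)-\Op(ab)\|\le C|a|_*|b|_*/T.
\end{split}
\end{align}
For the second bound, note that the difference has symbol
$\sum_mb_m(\xi)e_m\,[a(\xi+m\omega/T,\cdot)-a(\xi,\cdot)]$.

A closed double sector around $j\R$ contains no zero of $g$ and no eigenvalue
of $A_0$. In it, $|g^{(k)}(s)/g(s)|\le C(1+|s|)^{-k}$ for $k\le3$. Hence, for
small $\rho$, the matrix $R:=((j\xi/v)I-A_0)^{-1}$ and the function
\begin{align*}
F(\xi,\lambda):=\int_1^{1/v(\lambda)}j\xi\,\frac{g'(j\xi r)}{g(j\xi r)}\,dr
\end{align*}
have finite norm. We have $g(j\xi/v)=g(j\xi)e^F$. Define
$\bar g(\xi):=g(j\xi)e^{F_0(\xi)}$. Then $\log|\bar g|=\Phi_{\mu_v}$.

\emph{Step 2: Small divisors.} For $N\in\N$, let
\begin{align*}
\mcl Cf:=\sum_{0<|m|<N}\frac{f_m(\xi)}{1-e^{-jm\omega}}\,e_m.
\end{align*}
This is a truncation of the Fourier solution used in \cite{chun}. We shrink the
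strip by $\rho/10$ whenever we apply $\mcl C$ or $\partial_\lambda$. This
happens at most five times in succession. With $c_0:=\omega\rho/10$, we have
\begin{align}
\label{eq:cohom}
f+S\mcl Cf=\mcl Cf+f_0+O(e^{-c_0N}|f|_*)
\end{align}
and $|\mcl Cf|_*\le\Theta_N|f|_*$, where
\begin{align*}
\Theta_N:=1+\sum_{0<|m|<N}\frac{e^{-c_0|m|}}{|1-e^{-jm\omega}|}.
\end{align*}
Take $N=\lceil(2/c_0)\log T\rceil$, so that $e^{-c_0N}\le T^{-2}$.

If $P$ is Diophantine, then $\Theta_N$ is bounded and we allow all large $T$.
Otherwise, restrict to $T=e^{c_0N/2}$, with $N$ a continued fraction
denominator of $1/P$. Then $\dist(m/P,\Z)\ge1/(2N)$ for $0<|m|<N$, so each
divisor is at least $2/N$. Dominated convergence gives $\Theta_N/N\to0$. In
both cases $e^{C\Theta_N}=T^{o(1)}$.

\emph{Step 3: Diagonalization.} Choose $k_0$ so that $\xi_{k_0}$ is nearest to
a fixed maximizer of $\Phi_{\mu_v}$. Define $z_0$ and $s_0$ by
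\begin{align*}
z_0=e^{s_0}=e^{-jk_0\omega}\bar g(\xi_{k_0}),\qquad|\im s_0|\le\pi.
\end{align*}
Then $\re s_0=\Lambda+O(1/T)$. Let $\mcl D:=v^{-1}(\partial_\lambda+s_0)$. The
inverse of $\mcl R_{s_0}$ maps $e_kf$ to $e_k(R^{-1}+\mcl D/T)f$, with $R$
evaluated at $\xi_k$. Moreover,
\begin{align*}
(R^{-1}+\mcl D/T)(R-R\mcl DR/T)=I-\mcl DR\mcl DR/T^2.
\end{align*}
Since $S\Op(a)=\Op(Sa)S$, the bounds \eqref{eq:weight} and \eqref{eq:calc}
give, for any symbol $a$,
\begin{align*}
&V_{s_0}\Op(a)=\Op(\tilde a)S+O(T^{-2}|a|_*),\\
&\tilde a:=g(j\xi/v)\,Sa-T^{-1}LR\,\mcl D(RB\,Sa).
\end{align*}

Set $\phi:=\mcl CF$. Use $g'=-LR^2B$ and $g''=2LR^3B$, where $g$ and its
derivatives are evaluated at $j\xi/v$. This gives
$-LR\,\mcl D(RBe^{S\phi})=g\,e^{S\phi}E$ with
\begin{align*}
E:=\frac{g'}{g}\,\frac{S\partial_\lambda\phi+s_0}{v}
-\frac{g''}{g}\,\frac{j\xi\dot v}{2v^3}.
\end{align*}
Step 1 shows that $|E|_*\le C\Theta_N$. Now set $\psi:=\mcl CE$ and
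$a:=e^\phi(1+\psi/T)$. Both $|a|_*$ and $|1/a|_*$ are at most $T^{o(1)}$.
Applying \eqref{eq:cohom} to $F$ and to $E$ yields
\begin{align*}
\tilde a&=g(j\xi)e^{F+S\phi}\big(1+(S\psi+E)/T\big)+O(T^{-2+o(1)})\\
&=a\,\bar g\,(1+E_0/T)+O(T^{-2+o(1)}).
\end{align*}
Let $X:=\Op(a)$. By \eqref{eq:calc}, $\Op(1/a)$ is a two-sided inverse of $X$
up to an error $T^{-1+o(1)}$. Hence $X$ is invertible and
$\|X^{\pm1}\|\le T^{o(1)}$. Let $D$ be diagonal in the basis $e_k$, with
entries
\begin{align*}
D_k:=e^{-jk\omega}\bar g(\xi_k)\big(1+E_0(\xi_k)/T\big).
\end{align*}
We have shown that $\|X^{-1}V_{s_0}X-D\|\le T^{-2+o(1)}$. For
$|z-z_0|\le3T^{-1/2}$, put $s(z):=s_0+\log(z/z_0)$. Then \eqref{eq:weight}
gives
\begin{align}
\label{eq:near}
\|X^{-1}V_{s(z)}X-D\|\le T^{-3/2+o(1)}.
\end{align}

\emph{Step 4: Locating an exponent.} If $|D_k-z_0|\le3T^{-1/2}$, then
$\Phi_{\mu_v}(\xi_k)\ge\Lambda-CT^{-1/2}$. The function $\Phi_{\mu_v}$ is real
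analytic and tends to $-\infty$ as $|\xi|\to\infty$. It thus has finitely many
maximizers, each of finite order. Hence there are at most $CT^{1-\alpha}$ such
indices, for some fixed $\alpha\in(0,1)$.

By the pigeonhole principle, some circle about $z_0$ with radius in
$[T^{-1/2},2T^{-1/2}]$ has distance at least $cT^{-3/2+\alpha}$ from every
$D_k$. It encloses $D_{k_0}$, because $|D_{k_0}-z_0|\le T^{-1+o(1)}$. The
operator $D$ is compact, and the disk excludes zero. By \eqref{eq:near},
Rouch\'e's theorem applies to $zI-D$ and $zI-X^{-1}V_{s(z)}X$. Thus $e^{s(z)}$
is an eigenvalue of $V_{s(z)}$ for some $z$ in the disk. This gives
$\sigma(T,v)\ge\Lambda-CT^{-1/2}$ for all large $T$ allowed in Step 2.
\end{proof}

\section{Optimal Waveforms for Lightly Damped Systems}
\label{sc:opt}

The \emph{arcsine law} $m_c$ on $[\alpha,\beta]$ is the distribution of a
sinusoid with that range. We need two classical facts \cite{ransford}. First,
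for complex $z$,
\begin{align}
\label{eq:green}
\begin{split}
&\int\log|z-y|\,dm_c(y)=\log\frac{\beta-\alpha}{4}+H(z),\\
&\cosh H(z)=\frac{|z-\alpha|+|z-\beta|}{\beta-\alpha},\quad H(z)\ge0.
\end{split}
\end{align}
In particular, $H=0$ exactly on $[\alpha,\beta]$. Second, $m_c$ is the unique
maximizer of $\iint\log|x-y|\,dm\,dm$ among probability measures on
$[\alpha,\beta]$. These facts also underlie Chebyshev iteration for linear
equations.

\subsection{The Turning Model}

The standard model of regenerative chatter is
\begin{align*}
m_s\ddot y+c_s\dot y+k_sy=w\,\big(y(t-\tau(t))-y(t)\big),
\end{align*}
where $w>0$ is proportional to the depth of cut. After a rescaling of time, it
satisfies (A) with
\begin{align}
\label{eq:turn}
g(s)=\frac{\kappa}{s^2+2\zeta s+1}.
\end{align}
Here $\kappa=w/(k_s+w)$ and $2\zeta=c_s/\sqrt{m_s(k_s+w)}$. Define the
\emph{Chebyshev profile} $v_c>0$ by
\begin{align}
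\label{eq:cheb}
v_c(\lambda)^2=\frac{h_u^2+h_l^2}{2}
+\frac{h_u^2-h_l^2}{2}\sin\frac{2\pi\lambda}{P},
\end{align}
with $P$ irrational. Let $\mu_c$ be its distribution.

\begin{theorem}
\label{thm:turn}
Consider \eqref{eq:turn} with $\kappa>0$ and $0<\zeta<1/\sqrt2$. Let
$b_1=(1-\delta^2)\zeta\sqrt{1-\zeta^2}$ and $b_2=(1+\delta)\zeta$. The profile
$v_c$ is uniformly stabilizing if and only if
\begin{align*}
\kappa<\kappa_c:=b_1+\sqrt{b_1^2+\delta^2}.
\end{align*}
If $\kappa>\kappa_c$, it gives exponentially growing solutions for arbitrarily
large $T$. Some profile is uniformly stabilizing if and only if
$\kappa<\kappa^*$, where $\kappa^*=\kappa^*(\zeta,\delta)$ satisfies
\begin{align}
\label{eq:bounds}
\delta<\kappa_c\le\kappa^*\le\delta+b_2+\sqrt{b_2^2+2b_2\delta}.
\end{align}
Hence both $\kappa_c$ and $\kappa^*$ tend to $\delta$ as $\zeta\to0$.
\end{theorem}
\begin{proof}
Write $\zeta=\sin\theta$ with $0<\theta<\pi/4$, and put $x=\xi^2$. Then
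$|g(j\xi/u)|=\kappa/|1-xe^{2j\theta}/u^2|$. Hence
$\Psi(\mu)=\log(\kappa/\kappa_\zeta(\mu))$, where
\begin{align}
\label{eq:kappa}
\log\kappa_\zeta(\mu):=\inf_{x\ge0}\int
\log\Big|1-\frac{xe^{2j\theta}}{u^2}\Big|\,d\mu(u).
\end{align}
Set $\kappa^*:=\max_\mu\kappa_\zeta(\mu)$. By
Theorems~\ref{thm:profile}--\ref{thm:floquet}, it remains to show that
$\kappa_\zeta(\mu_c)=\kappa_c$ and to bound $\kappa^*$ from above.

First, under $\mu_c$ the variable $u^2$ has the arcsine law on
$[\alpha,\beta]=[h_l^2,h_u^2]$. By \eqref{eq:green}, $e^{-H(0)}=\delta$, and
the integral in \eqref{eq:kappa} equals $H(xe^{2j\theta})+\log\delta$. Reflect
$\alpha$ in the line through $0$ and $e^{2j\theta}$. Since $4\theta<\pi$, the
minimum of $|z-\alpha|+|z-\beta|$ on the ray $z=xe^{2j\theta}$ is
$|\beta-\alpha e^{4j\theta}|$. At the minimizer,
\begin{align*}
\sinh H=\frac{2\sqrt{\alpha\beta}\,\sin2\theta}{\beta-\alpha}
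=\frac{b_1}{\delta}.
\end{align*}
Thus $\kappa_\zeta(\mu_c)=\delta e^H=\kappa_c$.

Next, take $[\alpha,\beta]=[h_u^{-2},h_l^{-2}]$, for which again
$e^{-H(0)}=\delta$. Average the integrand in \eqref{eq:kappa} over $x$, with
$1/x$ following the arcsine law on this interval. The result is
$H(ye^{2j\theta})+\log\delta$, where $y=u^{-2}\in[\alpha,\beta]$. For $p>0$, we
have $|ye^{2j\theta}-p|\le|y-p|+2\zeta\sqrt{yp}$. Therefore
\begin{align*}
\cosh H(ye^{2j\theta})\le1+\frac{2\zeta\sqrt\beta}{\sqrt\beta-\sqrt\alpha}
=1+\frac{b_2}{\delta}.
\end{align*}
An infimum is at most an average, so the upper bound in \eqref{eq:bounds}
holds for every $\mu$.
\end{proof}

In physical terms, the limiting condition $\kappa<\delta$ reads
\begin{align*}
w<\frac{k_s}{2}\Big(\frac{\Omega_{\max}}{\Omega_{\min}}-1\Big).
\end{align*}
At constant speed, the corresponding limit is zero.

\subsection{Optimality for Every Convex Cost}

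The range is only one measure of effort. Others are the variance of the
logarithm of the speed and the mean time per revolution. As $\zeta\to0$, the
same waveform is optimal for all of them.

Define $\kappa_0(\mu)$ by \eqref{eq:kappa} with $\theta=0$. By monotone
convergence, $\kappa_\zeta(\mu)$ decreases to $\kappa_0(\mu)$ as $\zeta$
decreases to zero. Rescaling $u$ does not change $\kappa_0(\mu)$, so we may fix
the mean of $\log u$.

\begin{theorem}
\label{thm:order}
Let $\mu$ be a probability measure with compact support in $\R_+$. Assume
$\kappa_0(\mu)\ge\delta$ and $\int\log u\,d\mu=\int\log u\,d\mu_c$. Then, for
every convex $Q:\R\to\R$,
\begin{align*}
\int Q(\log u)\,d\mu\ge\int Q(\log u)\,d\mu_c.
\end{align*}
If $\mu$ is also supported in an interval of relative amplitude $\delta$, then
$\mu=\mu_c$.
\end{theorem}

The proof adapts the maximum principle method behind the moment inequalities
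for equilibrium measures in \cite{blp}.

\begin{proof}
Let $m$ and $m_c$ be the laws of $y=u^2$ under $\mu$ and $\mu_c$. Put
$[\alpha,\beta]=[h_l^2,h_u^2]$. For $\im z>0$, define
\begin{align*}
f(z)&:=\int\log(1-z/y)\,d(m-m_c)(y),\\
U(z)&:=-\im\int_0^zf(z')\,\frac{dz'}{z'},
\end{align*}
using the principal logarithm. The function $U$ is harmonic. It extends
continuously to the real axis, since the logarithmic singularities are
integrable. It vanishes on $(-\infty,0]$, and for $x>0$,
\begin{align*}
U(x)=\pi\int(\log x-\log y)_+\,d(m-m_c)(y).
\end{align*}
The two measures have the same mass and the same mean of $\log y$. Hence
$f(z)=O(1/|z|)$, and $U$ has a limit at infinity. This limit is zero, as $U$
vanishes on the negative axis.

We claim that $U\ge0$. For $0<x\le\alpha$, the integral against $m_c$ is zero,
so $U(x)\ge0$. For $x\ge\beta$, that integral equals
$\int(\log x-\log y)\,dm$, so again $U(x)\ge0$. A negative minimum of $U$ would
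thus occur at some $x\in(\alpha,\beta)$. Hopf's lemma would give
\begin{align}
\label{eq:hopf}
\liminf_{\epsilon\downarrow0}\ (U(x+j\epsilon)-U(x))/\epsilon>0.
\end{align}
However, for $x\in[\alpha,\beta]$, monotone convergence and \eqref{eq:green}
show that $\re f(x+j\epsilon)$ tends to
\begin{align}
\label{eq:pot}
q(x):=\int\log|1-x/y|\,dm(y)-\log\delta\ge0.
\end{align}
Since $\im f$ is bounded, the derivative
$\partial_\epsilon U(x+j\epsilon)=-\re(f(z)/z)$ at $z=x+j\epsilon$ tends to
$-q(x)/x\le0$. This contradicts \eqref{eq:hopf}.

On a compact interval, a convex $Q$ is a uniform limit of affine functions plus
nonnegative combinations of the functions $(a-\cdot)_+$. Thus $U\ge0$ proves
the inequality.

Finally, the inequality shows that any closed interval supporting $\mu$
contains $\mcl I$. If its relative amplitude is $\delta$, it equals $\mcl I$.
Integrating \eqref{eq:pot} against $m$ then gives
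$\iint\log|x-y|\,dm\,dm\ge\log\frac{\beta-\alpha}{4}$. The right side is the
maximal value, so $m=m_c$.
\end{proof}

\subsection{Several Modes}

For small $\delta$, the profile \eqref{eq:cheb} is a sinusoid to first order.
In this regime its optimality extends to several modes, and to a delay term of
any rank. Consider
\begin{align*}
A_0=J-\epsilon\zeta Z,\quad A_1=\epsilon Y,\quad
\mcl I=[1-\epsilon,1+\epsilon],
\end{align*}
with real matrices $J$, $Z$, and $Y$. Assume that all eigenvalues $j\omega_i$
of $J$ are simple, imaginary, and nonzero. Let $\Pi_i$ be the spectral
projectors, and assume that each $z_i:=\tr(\Pi_iZ)$ has positive real part.
Define
\begin{align*}
\hat\kappa:=\max_i\,2|\tr(\Pi_iY)|/|\omega_i|.
\end{align*}

\begin{theorem}
\label{thm:modes}
(a) Let $\hat\kappa\le1$, $\zeta>0$, and $P$ be irrational. Then
$v=1+\epsilon\sin(2\pi\lambda/P)$ is uniformly stabilizing for all sufficiently
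small $\epsilon>0$.

(b) Let $\hat\kappa>1$ and fix a sufficiently small $\zeta>0$. Then
$\Lambda^*>0$ for all sufficiently small $\epsilon>0$, so no profile is
uniformly stabilizing.
\end{theorem}
\begin{proof}
Fix $\zeta$. The eigenvalues of $A_0$ are
$j\omega_i-\epsilon\zeta z_i+O(\epsilon^2)$, with projectors
$\Pi_i+O(\epsilon)$. Thus $A_0$ is Hurwitz for small $\epsilon$. Put
$p_i:=j\zeta z_i/\omega_i$, which is not real, and
$M_i:=\Pi_iY/(j\omega_i)$. Given $\xi$, choose the nearest $\omega_i$ and write
$\xi=\omega_i(1+\epsilon x)$. Partial fractions give
\begin{align}
\label{eq:modal}
G\Big(\frac{j\xi}{1+\epsilon y}\Big)=\frac{M_i}{x-y-p_i}+O(\epsilon),
\end{align}
uniformly in $\xi\in\R$ and $|y|\le1$. The matrix $M_i$ has rank at most one,
so its spectral radius is $|\tr M_i|\le\hat\kappa/2$. Below, $H$ refers to the
interval $[-1,1]$.

First, let $y_k=\sin(2\pi(\lambda-k)/P)$. For fixed $n$, \eqref{eq:modal}
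bounds $\limsup_{\epsilon\to0}\Gamma_n(v)$ by
\begin{align*}
\max_i\|M_i^n\|\,\sup_{x,\lambda}\prod_{k=0}^{n-1}|x-y_k-p_i|^{-1}.
\end{align*}
The supremum can be restricted to $|x-\re p_i|\le1$. By equidistribution and
\eqref{eq:green}, the $n$th root of this bound tends to
\begin{align*}
\max_i\,2|\tr M_i|\exp\big(-\min_xH(x-p_i)\big)<1.
\end{align*}
Hence $\Gamma_n(v)<1$ for some $n$ and all small $\epsilon$. This proves (a).

Next, let $i$ attain $\hat\kappa$ and take any $y_1,\dots,y_n\in[-1,1]$.
Average $\sum_k\log|x-y_k-p_i|$, with $x-\re p_i$ following the arcsine law on
$[-1,1]$. Since $\cosh H(y_k+j\im p_i)\le1+|\im p_i|$, some such $x$ satisfies
\begin{align*}
\prod_k|x-y_k-p_i|\le2^{-n}e^{n\sqrt{2|\im p_i|}}.
\end{align*}
For this $x$, each factor \eqref{eq:modal} has the form
$(M_i+O(\epsilon))/(x-y_k-p_i)$. Use a basis in which $M_i$ is diagonal, with
only its first entry nonzero. Each matrix $M_i+O(\epsilon)$ preserves the cone
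$|w_1|\ge\|(w_2,\dots,w_{n_x})\|$. On this cone it multiplies $|w_1|$ by at
least $\hat\kappa/2-O(\epsilon)$. Therefore
\begin{align*}
\Lambda^*\ge\log(\hat\kappa-O(\epsilon))-\sqrt{2|\im p_i|}.
\end{align*}
Since $p_i=O(\zeta)$, this proves (b).
\end{proof}

\section{Illustrative Examples}
\label{sc:ex}

\subsection{Sinusoidal Delays}

Consider the delay $\tau_0+\epsilon\sin(\omega t)$ of \cite{chun}, with
$0<\epsilon<\tau_0$ and $0<\epsilon\omega<1$. The map $t\mapsto t-\tau(t)$
defines an analytic circle diffeomorphism. If its rotation number is
Diophantine, it is analytically conjugate to a rotation \cite{yoccoz}. Then
\eqref{eq:abel} has a solution whose derivative $v$ is positive, analytic, and
periodic with a Diophantine period. The stretched delay $T\tau(t/T)$
corresponds to $\dot h=Tv$. Under (A), Theorem~\ref{thm:floquet} gives the
limit of its growth rate. This limit depends on the whole distribution of
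$\dot h$, whereas the test in \cite{chun} uses its two extreme values.

\subsection{Comparison of Waveforms}

Take \eqref{eq:turn} with $\zeta=0.02$ and $\delta=0.2$. At constant speed, the
threshold for $\kappa$ is $2\zeta\sqrt{1-\zeta^2}\approx0.040$. The Chebyshev
profile raises it to $\kappa_c\approx0.220$. By \eqref{eq:bounds}, no profile
in this range reaches $0.325$.

Next, let $\zeta\to0$ and take $\mcl I=[1-\delta,1+\delta]$. The infimum in
\eqref{eq:kappa} can then be restricted to $\xi\in\mcl I$, where
$|1-\xi^2/u^2|=(2+O(\delta))|u-\xi|$. This gives the following thresholds as
$\delta\to0$:
\begin{center}
\begin{tabular}{lll}
Waveform & Distribution & $\kappa_0$\\ \hline
Sinusoidal & arcsine & $\delta+O(\delta^2)$\\
Triangular & uniform & $(2/e)\delta+O(\delta^2)$\\
Square & two points & $0$
\end{tabular}
\end{center}
Thus the triangular wave loses about $26\%$ of the optimal gain in this limit.

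\section{Conclusion and Future Work}
\label{sc:conc}

We used the time-transformation as a design variable for long transport delays
with slowly varying speed. This gave an exact test for uniform stabilization
within a speed range, and optimal waveforms in the limit of vanishing damping.

Several questions remain open. We have not computed how large $T$ must be. For
general profiles, our converse shows that the gain diverges. Growing solutions
are obtained only under the assumptions of Theorem~\ref{thm:floquet}. For
positive damping, $\kappa^*$ is given by the convex program \eqref{eq:game} but
not in closed form. Finally, it would be useful to know how much more can be
gained when the speed varies as fast as the structure vibrates.

\begin{thebibliography}{99}

\bibitem{takemura}
T.~Takemura, T.~Kitamura, and T.~Hoshi, ``Active suppression of chatter by
programed variation of spindle speed,'' \emph{Mem. Fac. Eng. Kyoto Univ.},
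vol.~37, no.~1, 1975.

\bibitem{insperger}
T.~Insperger, T.~J. Burns, T.~L. Schmitz, and G.~St\'ep\'an, ``Comparison of
analytical and numerical simulations for variable spindle speed turning,'' in
\emph{Proc. ASME IMECE}, 2003.

\bibitem{kisole}
S.~Kisole, J.~Chun, P.~Seiler, and M.~M. Peet, ``Parameterization of seed
functions for equivalent representations of time-varying delay systems,''
arXiv:2603.15948, 2026.

\bibitem{chun}
J.~Chun, S.~Kisole, M.~M. Peet, and P.~Seiler, ``Time-transformation-based
analysis of systems with periodic delay via perturbative expansion,''
arXiv:2603.15961, 2026.

\bibitem{michiels}
W.~Michiels, V.~Van~Assche, and S.-I. Niculescu, ``Stabilization of time-delay
systems with a controlled time-varying delay and applications,'' \emph{IEEE
Trans. Autom. Control}, vol.~50, 2005.

\bibitem{sri}
N.~Sri~Namachchivaya and R.~Beddini, ``Spindle speed variation for the
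suppression of regenerative chatter,'' \emph{J. Nonlinear Sci.}, vol.~13, 2003.

\bibitem{otto}
A.~Otto and G.~Radons, ``Application of spindle speed variation for chatter
suppression in turning,'' \emph{CIRP J. Manuf. Sci. Technol.}, vol.~6, 2013.

\bibitem{nam}
S.~Nam, T.~Hayasaka, H.~Jung, and E.~Shamoto, ``Proposal of novel spindle speed
variation profile with constant acceleration rate for improvement of chatter
stability,'' \emph{Precis. Eng.}, vol.~68, 2021.

\bibitem{doppler}
D.~M\"uller-Bender, A.~Otto, and G.~Radons, ``Resonant Doppler effect in
systems with variable delay,'' \emph{Phil. Trans. R. Soc. A}, vol.~377, 2019.

\bibitem{lichtner}
M.~Lichtner, M.~Wolfrum, and S.~Yanchuk, ``The spectrum of delay differential
equations with large delay,'' \emph{SIAM J. Math. Anal.}, vol.~43, 2011.

\bibitem{sieber}
J.~Sieber, M.~Wolfrum, M.~Lichtner, and S.~Yanchuk, ``On the stability of
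periodic orbits in delay equations with large delay,'' \emph{Discrete Contin.
Dyn. Syst.}, vol.~33, 2013.

\bibitem{zames}
G.~Zames and L.~Y. Wang, ``Local-global double algebras for slow $H^\infty$
adaptation: Part I---Inversion and stability,'' \emph{IEEE Trans. Autom.
Control}, vol.~36, 1991.

\bibitem{gohberg}
I.~C. Gohberg and E.~I. Sigal, ``An operator generalization of the logarithmic
residue theorem and the theorem of Rouch\'e,'' \emph{Math. USSR-Sb.}, vol.~13,
1971.

\bibitem{ransford}
T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ.
Press, 1995.

\bibitem{blp}
A.~Baernstein~II, R.~S. Laugesen, and I.~E. Pritsker, ``Moment inequalities for
equilibrium measures in the plane,'' \emph{Pure Appl. Math. Q.}, vol.~7, 2011.

\bibitem{yoccoz}
J.-C. Yoccoz, ``Conjugaison diff\'erentiable des diff\'eomorphismes du cercle
dont le nombre de rotation v\'erifie une condition diophantienne,'' \emph{Ann.
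Sci. \'Ec. Norm. Sup\'er.}, vol.~17, 1984.

\end{thebibliography}
\end{document}
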